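\documentclass[11pt, reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title[Deep ensembles at the end of training]{Deep ensembles at the end of training: a long-time central limit theorem for wide two-layer networks with several basins}
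\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
At a fixed training time, the variance of an ensemble of wide two-layer networks is given by a formula of Descours, Guillin, Lacour, Michel, Nectoux and Stos, built on a backward transport equation. We prove that this formula and the underlying central limit theorem remain valid, uniformly in time and with a polynomial error, during $\exp(N^b)$ steps of stochastic gradient descent, where $N$ is the width and $b>0$. The main assumption is that the mean-field trajectory converges to a state whose effective potential is Morse--Smale. No convexity, contraction or Langevin diffusion is needed, and the neurons may pass near saddles and split between several wells. We then identify the law of the trained network. Its fluctuation is the sum of two independent Gaussian terms. One is renewed along the run. The other records how many neurons fell into each well and is frozen, so that checkpoints of a single run cannot reveal it. An example shows that the variance can diverge when Smale's transversality condition fails.
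\end{abstract}

\maketitle

\section{Introduction}

A common way to attach an error bar to the prediction of a neural network is to train several copies and to look at their spread~\cite{LPB}. This \emph{deep ensemble} method is expensive, and one would like to know what it measures and whether the same quantity can be computed directly.

We study these questions for regression with the quadratic loss. Data $(x_k,y_k)\in\X\times\R$ are drawn independently from a law $\pi$, which may be the empirical law of a fixed training set. The predictor is the two-layer network
\[
 \hat y_\theta(x)=\frac1N\sum_{i=1}^N\sigma_*(x,\theta^i),\qquad \theta^i\in\R^d .
\]
Its parameters are initialized independently with law $\mu_0$ and updated by
\begin{equation}\label{eq:SGD}\tag{SGD}
 \theta^i_{k+1}=\theta^i_k+\frac\alpha N\big(y_k-\hat y_{\theta_k}(x_k)\big)\nabla\sigma_*(x_k,\theta^i_k)-\frac\lambda N\theta^i_k+\frac{\varepsilon^i_k}{N^\beta}.
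\end{equation}
Here $\alpha>0$ is the learning rate, $\lambda\ge0$ is an optional weight decay, and the $\varepsilon^i_k$ are standard Gaussian vectors. The value $\beta=\infty$, which gives plain SGD, is allowed.

The empirical measure $\mu^N_t=N^{-1}\sum_i\delta_{\theta^i_{\lfloor Nt\rfloor}}$ converges to a deterministic trajectory $\bar\mu_t$~\cite{MMN}, and the fluctuation $\eta^N_t=\sqrt N(\mu^N_t-\bar\mu_t)$ satisfies a central limit theorem~\cite{SS,DGMN}. Descours, Guillin, Lacour, Michel, Nectoux and Stos~\cite{DGLMNS} express the limiting variance $V_t(\varphi)$ of $\langle\varphi,\eta^N_t\rangle$ through a backward transport equation, and propose it as a substitute for an ensemble. These results hold for fixed $t$. Ensembles, on the other hand, are compared once training is over, and the usual explanation of their success is that their members end in different basins~\cite{Fort}.

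The purpose of this paper is to determine the law of the network in that regime. Each neuron descends an effective potential created by the others. When this potential has several wells, the initial cloud of neurons is cut by the stable manifolds of the saddles. Errors grow exponentially near these manifolds, so that Gronwall estimates stop at times of order $\log N$. Moreover, a neuron and its mean-field copy may end in different wells. One expects this to happen for about $\sqrt N$ neurons, which is exactly the scale of the central limit theorem. These neurons therefore have to be counted to leading order.

Theorem~\ref{thm:main} shows that the backward equation counts them correctly. If the limiting potential is Morse--Smale, then $\eta^N_t$ is within $N^{-b}$ of an explicit sum of independent variables, simultaneously for all $t\le\exp(N^b)$. In particular, the variance formula of~\cite{DGLMNS} holds uniformly on this horizon. Theorem~\ref{thm:limit} describes the end of training. The solution of the backward equation develops jumps across the boundaries of the basins, and
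\[
 V_t(\varphi)\longrightarrow V^{\rm between}(\varphi)+V^{\rm within}(\varphi)
\]
exponentially fast. The first term comes from the random numbers of neurons in the wells, and the second from the motion of SGD inside the wells. Independent runs measure their sum. Checkpoints of one run at constant learning rate, as used in~\cite{SWAG}, measure only the second.

The proof cuts time at $S\approx\delta\log N$, with $\delta$ small. The noise received before $S$ amounts to a smooth deformation of the initial condition. Its effect at any later time is computed by integrating by parts against the initial density, which involves no derivative of the unstable flow. The noise received after $S$ changes the fate of only $o(\sqrt N)$ neurons. This follows from a volume estimate (Lemma~\ref{lem:volume}), which is where transversality is used.

\subsection*{Related works} $~$

{\bf Long-time mean-field analysis.} The closest work is that of Chen, Rotskoff, Bruna and Vanden-Eijnden~\cite{CRBV}. For gradient flow, and taking $N\to\infty$ before $t\to\infty$, they bound the time-averaged variance of the output and show that it vanishes in an interpolating regime. Their Theorem~3.7 treats atomic limits. It gives an upper bound, and is stated under a uniform convergence rate for the characteristics, which prevents a connected support from splitting. Non-asymptotic bounds on long horizons are obtained by Glasgow, Wu and Bruna~\cite{GWB} from local curvature, by Glasgow and Bruna~\cite{GB} from fast decay of the excess loss, and by Guillin, Nectoux and Stos~\cite{GNS} under ridge regularization. These works control the size of the error rather than its law. Wang and Yang~\cite{WY} show that polynomial bounds can fail when the loss decays slowly. The formula of~\cite{DGLMNS} is extended to nonlinear observables, at fixed time, in~\cite{DL}. The positivity of the linearization at an atomic limit, which we use below, also underlies~\cite{CRBV,Chizat}.

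{\bf Particle systems and gradient flows.} For interacting diffusions, long-time propagation of chaos and fluctuation estimates are proved in~\cite{DT,Monmarche,BS}. There, each particle has its own Brownian motion of fixed strength. In our setting the individual noise is negligible, and the masses of the wells never equilibrate. Lemma~\ref{lem:volume} is a non-autonomous estimate in the spirit of the volume lemma of Bowen and Ruelle~\cite{BR} and of the analysis of Morse--Smale flows in~\cite{HL,DR}. Integrating by parts to avoid unstable derivatives is a classical idea of linear response theory~\cite{Ruelle}.

\subsection*{Outline of the paper}
Section~\ref{sec:setting} gives the assumptions and recalls the variance formula. The main results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proof}. The deterministic estimates on the flow and on the backward equation are proved separately in Section~\ref{sec:pde}. Section~\ref{sec:examples} contains examples and a counterexample.

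\section{Mean-field limit and variance formula}\label{sec:setting}

\subsection{Notation}
We write $\sigma_x=\sigma_*(x,\cdot)$. For a bounded measurable function $q$ on $\X$, we denote by $\|q\|$ its supremum norm and set
\[
 \sigma[q](w)=\E_\pi[q(x)\sigma_*(x,w)].
\]
We fix $\ell=d+3$ and let $\cS$ be the unit ball of $\C_b^\ell(\R^d)$. The constants $c,C>0$ may change from line to line. They depend on the model, but not on $N$, on time, or on $\varphi\in\cS$. We write $\omega(s,t)=e^{-cs}+e^{-c(t-s)}$, so that $\sup_t\int_0^t\omega(s,t)\,ds<\infty$.

\subsection{Assumptions}
\begin{enumerate}[label={(A\arabic*)}, font=\bfseries, itemsep=3pt, series=assumptions]
\item\label{A1} The function $\sigma_*$ is measurable and smooth in $w$. It is bounded on $\X\times\R^d$, and so is each of its derivatives in $w$.
\item\label{A2} The data are i.i.d.\ with law $\pi$, and $\E_\pi e^{c|y|}<\infty$ for some $c>0$.
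\item\label{A3} The $\theta^i_0$ are i.i.d.\ with law $\mu_0=\rho_0(w)\,dw$, where $\rho_0\in\C^2_c(\R^d)$.
\item\label{A4} The $\varepsilon^i_k$ are i.i.d.\ with law $\mathcal N(0,I_d)$. The data, the initial parameters and the noise are independent.
\end{enumerate}
The \emph{effective potential} of a probability measure $\mu$ is
\[
 U_\mu(w)=\frac\lambda2|w|^2-\alpha\,\E_\pi\big[(y-\langle\sigma_x,\mu\rangle)\sigma_*(x,w)\big].
\]
The mean-field trajectory is the unique solution of $\partial_t\bar\mu_t+\dv(F(t,\cdot)\bar\mu_t)=0$ starting from $\mu_0$, where $F(t,\cdot)=-\nabla U_{\bar\mu_t}$. We denote by $\Phi_{s,t}$ the flow of $F$ from time $s$ to time $t$. We set $X_t=\Phi_{0,t}$ and $\bar y_t(x)=\langle\sigma_x,\bar\mu_t\rangle$. Thus $\bar\mu_t$ is the image of $\mu_0$ under $X_t$.

A potential $U$ is \emph{Morse--Smale on a set} if its critical points in this set are nondegenerate and if, for any two of them, the unstable manifold $W^u(p)$ and the stable manifold $W^s(p')$ of $-\nabla U$ intersect transversally. Our last assumption concerns the mean-field trajectory only.
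\begin{enumerate}[resume*=assumptions]
\item\label{A5} There are a compact neighborhood $\K_0$ of $\operatorname{supp}\mu_0$ and a closed ball $\K$ such that $X_t(\K_0)\subset\K$ for all $t\ge0$. As $t\to\infty$, $\bar\mu_t$ converges weakly to some $\bar\mu_\infty$, and $U=U_{\bar\mu_\infty}$ is Morse--Smale on $\K$.
\end{enumerate}
We denote by $\K'$ the ball concentric with $\K$ whose radius is larger by $2$.

\begin{remark}
The first part of~\ref{A5} is automatic when $\lambda>0$. No rate of convergence is assumed, and $\bar\mu_\infty$ need not minimize the risk. Morse--Smale fields are generic among gradient fields~\cite{Smale}, but we do not claim that~\ref{A5} holds for generic data. Section~\ref{sec:examples} gives open sets of examples.
\end{remark}

\subsection{Variance formula}
Given $t\ge0$ and $\varphi\in\C^\ell_b(\R^d)$, consider the problem on $[0,t]\times\R^d$
\begin{equation}\label{eq:T}\tag{T}
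 \partial_sf+F\cdot\nabla f=\alpha\,\sigma[q_s],\qquad
 q_s(x)=\langle\nabla f(s)\cdot\nabla\sigma_x,\bar\mu_s\rangle,\qquad f(t)=\varphi .
\end{equation}
Set $Q_s(x,y)=(y-\bar y_s(x))q_s(x)$ and
\begin{equation}\label{eq:V}
 V_t(\varphi)=\Var_{\mu_0}\big(f(0)\big)+\alpha^2\int_0^t\Var_\pi(Q_s)\,ds .
\end{equation}
For $\lambda=0$ and fixed $t$, this is the limiting variance of $\langle\varphi,\eta^N_t\rangle$ found in~\cite[Theorem~3]{DGLMNS}. Our proofs do not use that theorem.

\section{Main results}\label{sec:main}

Write $t_k=k/N$. With $f$ and $Q$ associated with $(t,\varphi)$ as above, define
\[
 Z^N_t(\varphi)=\frac1{\sqrt N}\sum_{i=1}^N\big(f(0,\theta^i_0)-\langle f(0),\mu_0\rangle\big)
 +\frac\alpha{\sqrt N}\sum_{t_k<t}\big(Q_{t_k}(x_k,y_k)-\E_\pi Q_{t_k}\big).
\]
This is a sum of independent centered random variables.

\begin{theorem}\label{thm:main}
Assume~\ref{A1}--\ref{A5} and $\beta>1$. Then $\sup_{t\ge0}\sup_{\varphi\in\cS}V_t(\varphi)<\infty$. Moreover, there is $b>0$ such that, with $\T_N=\{t_k:t_k\le\exp(N^b)\}$ and for all large $N$,
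\begin{equation}\label{eq:main}
 \P\Big(\sup_{t\in\T_N}\sup_{\varphi\in\cS}\big|\langle\varphi,\eta^N_t\rangle-Z^N_t(\varphi)\big|>N^{-b}\Big)\le\exp(-N^b).
\end{equation}
Consequently, for all $t\in\T_N$ and $\varphi\in\cS$,
\begin{equation}\label{eq:CLT}
 \big|N\Var\langle\varphi,\mu^N_t\rangle-V_t(\varphi)\big|
 +\mathsf W_1\big(\operatorname{Law}\langle\varphi,\eta^N_t\rangle,\ \mathcal N(0,V_t(\varphi))\big)\le CN^{-b}.
\end{equation}
\end{theorem}

Here $\mathsf W_1$ is the Wasserstein distance. Taking for $\varphi$ a fixed multiple of $\sigma_x$ gives the corresponding statements for the network output, uniformly in $x\in\X$.

We now describe the limit $t\to\infty$. By Proposition~\ref{prop:flow} below, $\bar\mu_\infty=\sum_{j=1}^Mm_j\delta_{p_j}$, where $m_j>0$ and each $H_j=\nabla^2U(p_j)$ is positive definite. Endow $(\R^d)^M$ with the scalar product $\sum_jm_j\,\xi_j\cdot\xi_j'$, and set
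\[
 \nabla_p\varphi=(\nabla\varphi(p_j))_j,\qquad H=\operatorname{diag}(H_j),\qquad J\xi(x)=\sum_jm_j\nabla\sigma_x(p_j)\cdot\xi_j .
\]
The adjoint of $J:(\R^d)^M\to L^2(\pi)$ is $J^*q=\nabla_p\sigma[q]$, and $A=H+\alpha J^*J$ is positive definite. Define $\zeta(\varphi)\in\R^M$ and $V^{\rm within}(\varphi)$ by
\begin{align*}
 \zeta_j(\varphi)&=\varphi(p_j)-\alpha\,\sigma[JA^{-1}\nabla_p\varphi](p_j),\\
 V^{\rm within}(\varphi)&=\alpha^2\int_0^\infty\Var_\pi\Big((y-\bar y_\infty(x))\,(Je^{-rA}\nabla_p\varphi)(x)\Big)\,dr .
\end{align*}
Let $N_j(t)$ be the number of neurons lying at time $t$ in a fixed small ball around $p_j$.

\begin{theorem}\label{thm:limit}
Assume~\ref{A1}--\ref{A5} and $\beta>1$. Let $\Sigma=\Sigma^{\rm init}+\Sigma^{\rm data}$ be the nonnegative $M\times M$ matrix defined in~\eqref{eq:Sigma}, and set $V^{\rm between}(\varphi)=\zeta(\varphi)\cdot\Sigma\,\zeta(\varphi)$. Let $\varphi\in\cS$.
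\begin{enumerate}[label={\upshape(\roman*)}]
\item For all $t\ge0$, $|V_t(\varphi)-V^{\rm between}(\varphi)-V^{\rm within}(\varphi)|\le Ce^{-ct}$.
\item Fix $n$. Let $T_1<\dots<T_n$ be times in $\T_N$ such that $T_1$ and all the gaps $T_{l+1}-T_l$ tend to infinity with $N$. Then
\[
 \big(\langle\varphi,\eta^N_{T_l}\rangle\big)_{l\le n}\stackrel d\longrightarrow(B+W_l)_{l\le n},
\]
where $B\sim\mathcal N(0,V^{\rm between}(\varphi))$ and the $W_l\sim\mathcal N(0,V^{\rm within}(\varphi))$ are all independent.
\item There is $L$ such that, for every sequence of times $t\in\T_N$ with $t\ge L\log N$,
\[
 N^{-1/2}\big(N_j(t)-Nm_j\big)_{j\le M}\stackrel d\longrightarrow\mathcal N(0,\Sigma).
\]
\item If $\{\rho_0>0\}$ is connected, the kernels of $\Sigma^{\rm init}$ and $\Sigma$ consist of the constant vectors. If moreover the functions $\sigma_*(\cdot,p_j)$ are not all equal in $L^2(\pi)$, then $V^{\rm between}(\sigma_x)>0$ on a set of inputs of positive probability.
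\end{enumerate}
\end{theorem}

\begin{remark}
By (ii), $N$ times the sample variance of $n\ge2$ well-separated checkpoints converges in law to $V^{\rm within}\chi^2_{n-1}/(n-1)$. Under the conditions of (iv), checkpoints thus underestimate the ensemble variance at leading order, even if they are spread over a time $\exp(N^b)$. Their average has limiting variance $V^{\rm between}+V^{\rm within}/n$, against $(V^{\rm between}+V^{\rm within})/n$ for $n$ independent runs. Statement (iv) also says that the initialization is not forgotten, in contrast with the interpolating regime of~\cite{CRBV}.
\end{remark}

\begin{remark}
At fixed time, \cite{DGLMNS} needs only $\beta>3/4$, polynomial moments of $y$, and no density for $\mu_0$. We do not treat $3/4<\beta\le1$, and we have not tried to optimize $b$, which depends on the model.
\end{remark}

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:limit}}\label{sec:proof}

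In this section and the next, \ref{A1}--\ref{A5} hold and $\beta>1$.

\subsection{Preliminary results}\label{sec:prelim}
We first state three deterministic results, which are proved in Section~\ref{sec:pde}.

Let $\Z$ be the finite set of critical points of $U$ in $\K$. We call \emph{saddle} any point of $\Z$ that is not a local minimum. The field $F(t,\cdot)+\nabla U=-\alpha\nabla\sigma[\bar y_t-\bar y_\infty]$ tends to zero uniformly, with all its derivatives. We may therefore fix $r_0\in(0,1)$ and $c_0,s_0>0$ with the following properties. For each minimum $p\in\Z$ and $t\ge s_0$, we have $DF(t,\cdot)\le-c_0I$ on $\bar B(p,2r_0)$, and $\bar B(p,r_0)$ is forward invariant after time $s_0$. These balls are disjoint. At each saddle, $-\nabla^2U$ has an eigenvalue at least $c_0$.

Let $\kappa(w)$ be the maximum of $c_0$ and of the eigenvalues of $-\nabla^2U(w)$. Let $\tau(w)$ be the first time $t\ge s_0$ at which $X_t(w)$ lies in one of the balls $\bar B(p,r_0)$, and set
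\[
 \Theta_s(w)=\int_{s\wedge\tau(w)}^{\tau(w)}\kappa(X_r(w))\,dr .
\]
This quantity bounds the logarithm of the amplification of an error made after time $s$. Note that
\begin{equation}\label{eq:Theta}
 \Theta_s\ge c_0(\tau-s)^+,\qquad\text{and}\qquad\Theta_s\le\Theta_0-c_0s/2\ \text{ on }\{\tau>s/2\}.
\end{equation}

\begin{proposition}\label{prop:flow}
Let $\epsilon\in(0,1)$.
\begin{enumerate}[label={\upshape(\roman*)}]
\item $\int_{\K_0}e^{(1-\epsilon)\Theta_0}\,dw<\infty$. In particular, $\{w\in\K_0:\tau(w)>t\}$ has measure at most $Ce^{-ct}$.
\item If $\tau(w)<\infty$, then $X_t(w)$ converges to a minimum $X_\infty(w)\in\Z$, and $|X_t(w)-X_\infty(w)|\le Ce^{-c(t-\tau(w))}$ for $t\ge\tau(w)$. Moreover,
\[
 \|\bar y_t-\bar y_\infty\|+\int_{\K_0}|X_t-X_\infty|\,dw\le Ce^{-ct}.
\]
\item Let $s$ be an integer and $\varrho>0$. Let $(z_r)$, indexed by the grid times $r\in[s,t]$, satisfy $|z_s-X_s(w)|\le\varrho$ and $|z_r-\Phi_{n,r}(z_n)|\le\varrho$ whenever $n\ge s$ is an integer and $n\le r\le n+1$. Then, for all $r$,
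\[
 1\wedge|z_r-X_r(w)|\le C_\epsilon\min\big\{\varrho\,e^{(1+\epsilon)\Theta_s(w)},\ \varrho^{1-\epsilon}e^{(1-\epsilon^2)\Theta_s(w)}\big\}.
\]
\end{enumerate}
\end{proposition}

For a vector field $u$, let $P_{s,r}u=(D\Phi_{s,r})^{-1}(u\circ\Phi_{s,r})$ be its pull-back from time $r$ to time $s$. The response at time $t$ to a displacement $u$ at time $s$ is
\begin{equation}\label{eq:R}
 R_{s,t}(\varphi,u)=\big\langle\nabla(\varphi\circ\Phi_{s,t})\cdot u,\bar\mu_s\big\rangle=-\int\varphi(X_t)\,\dv(\rho_0P_{0,s}u)\,dw .
\end{equation}
By the chain rule,
\begin{equation}\label{eq:pull}
 R_{r,t}(\varphi,u)=R_{s,t}(\varphi,P_{s,r}u),\qquad s\le r\le t.
\end{equation}
The last expression in~\eqref{eq:R} also defines $R_{s,\infty}$. Since $\nabla\rho_0=0$ on $\{\rho_0=0\}$, it depends on $\varphi$ only through the vector $\zeta=(\varphi(p_j))_j$, and we also write it $R_{s,\infty}(\zeta,u)$. It vanishes when $\zeta$ is constant. Finally, set
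\[
 R^0_r(\varphi,u)=\sum_jm_j\nabla\varphi(p_j)\cdot e^{-rH_j}u(p_j).
\]

\begin{proposition}\label{prop:response}
If $\|\varphi\|_{\C^2(\K')}\le1$ and $\|u\|_{\C^1(\K')}\le1$, then for $0\le s\le t$,
\[
 |(R_{s,t}-R^0_{t-s}-R_{s,\infty})(\varphi,u)|\le Ce^{-ct},\qquad|R_{s,\infty}(\varphi,u)|\le Ce^{-cs}.
\]
\end{proposition}

For such $\varphi$ and $u$, it follows that
\begin{equation}\label{eq:Rbounds}
 |(R_{s,t}-R^0_{t-s})(\varphi,u)|\le Ce^{-cs},\qquad|R_{s,t}(\varphi,u)|\le C\omega(s,t).
\end{equation}
Together with~\eqref{eq:pull}, this gives, for $s\le r\le t\wedge(s+1)$,
\begin{equation}\label{eq:Rlip}
 |(R_{r,t}-R_{s,t})(\varphi,u)|\le C(r-s)\,\omega(s,t)\,\|u\|_{\C^2_b}.
\end{equation}

\begin{proposition}\label{prop:pde}
Equation~\eqref{eq:T} has a unique $\C^1$ solution. There are functions $q^\zeta_s$ on $\X$, linear in $\zeta\in\R^M$, Lipschitz in $s\ge0$ and vanishing for constant $\zeta$, such that $\|q^\zeta_s\|\le C|\zeta|e^{-cs}$ and the following holds. Set
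\begin{equation}\label{eq:h}
 h^\zeta=\sum_j\zeta_j\mathbf 1_{\{X_\infty=p_j\}}-\alpha\int_0^\infty\sigma[q^\zeta_r]\circ X_r\,dr .
\end{equation}
If $\|\varphi\|_{\C^2(\K')}\le1$ and $\zeta=\zeta(\varphi)$, then for $s,r\in[0,t]$,
\begin{gather}
 \big\|q_s-q^\zeta_s-Je^{-(t-s)A}\nabla_p\varphi\big\|+\|f(0)-h^\zeta\|_{L^2(\mu_0)}\le Ce^{-ct},\label{eq:qlimit}\\
 \sup_{\K_0}|f(0)|\le C,\qquad\|q_s\|\le C\omega(s,t),\qquad\|q_s-q_r\|\le C|s-r|.\label{eq:qbounds}
\end{gather}
\end{proposition}

The symmetric matrices of Theorem~\ref{thm:limit} are defined by
\begin{equation}\label{eq:Sigma}
 \zeta\cdot\Sigma^{\rm init}\zeta=\Var_{\mu_0}(h^\zeta),\qquad
 \zeta\cdot\Sigma^{\rm data}\zeta=\alpha^2\int_0^\infty\Var_\pi\big((y-\bar y_s(x))q^\zeta_s(x)\big)\,ds .
\end{equation}

\subsection{Linearization on short time windows}
We choose the exponents in the following order. First,
\[
 \chi=\min\{1/4,(\beta-1)/2\},\qquad\gamma=\min\{\chi,1/(24d)\}.
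\]
Next, $S=\lfloor\delta\log N\rfloor$, where $\delta>0$ is so small that the finitely many factors $Ce^{CS}$ met below are at most $N^{\gamma/4}$ for large $N$. Their exponential rates depend only on bounds for the derivatives of $F$. Next, $b_0\in(0,\min\{\gamma/2,c_0\delta/8\}]$ is so small that $e^{-cS}=O(N^{-b_0})$ for the rates $c$ coming from Propositions~\ref{prop:flow} and~\ref{prop:response}. Finally, $a=b_0/2$ and $b=a/10$. From now on, $N$ is large.

Let $\F_k$ be generated by the initial parameters and by the data and noise of the steps before $k$. Set $g_t(x)=\langle\sigma_x,\mu^N_t-\bar\mu_t\rangle$. Then~\eqref{eq:SGD} reads
\[
 \theta^i_{k+1}=\theta^i_k+N^{-1}\big(F(t_k,\theta^i_k)+u_k(\theta^i_k)\big)+N^{-\beta}\varepsilon^i_k,
\]
where
\[
 u_k=\alpha\big(y_k-\hat y_{\theta_k}(x_k)\big)\nabla\sigma_{x_k}-\alpha\E_\pi\big[(y-\bar y_{t_k}(x))\nabla\sigma_x\big].
\]
We have $\|u_k\|_{\C^\ell_b}\le C(1+|y_k|)$ and $\E[u_k\mid\F_k]=-\alpha\nabla\sigma[g_{t_k}]$. We write $\theta^i(t)=\theta^i_{\lfloor Nt\rfloor}$ and introduce the stopping time
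\[
 t_*=\min\{t_k:\|g_{t_k}\|>N^{-1/2+a}\}.
\]

We use two concentration inequalities in Hilbert spaces. For martingale differences $d_k$ and $p\ge2$, Burkholder's inequality~\cite{Burkholder} gives $\|\sum d_k\|_{L^p}\le p(\sum\|d_k\|^2_{L^p})^{1/2}$. If $\|d_k\|_{L^p}\le Cp\,c_k$ for all $p\ge2$, Markov's inequality with $p=N^{2b}$ therefore yields
\begin{equation}\label{eq:mart}
 \Big|\sum d_k\Big|\le N^{a/2}\Big(\sum c_k^2\Big)^{1/2}\quad\text{with probability at least }1-\exp(-N^{2b}).
\end{equation}
If $Y_1,\dots,Y_N$ are i.i.d.\ and bounded by $C$, Bernstein's inequality~\cite{Pinelis} and $3\gamma d\le1/8$ give, with probability at least $1-2\exp(-N^{3\gamma d})$,
\begin{equation}\label{eq:Bern}
 \Big|\frac1N\sum_iY_i-\E Y_1\Big|\le C\big(N^{-7/8}\,\E|Y_1|^2\big)^{1/2}+CN^{-7/8}.
\end{equation}
We shall use~\eqref{eq:mart} at most $\exp(CN^b)$ times and~\eqref{eq:Bern} at most $\exp(CN^{2\gamma d})$ times. Let $\Omega_N$ be the event on which all these bounds hold and on which $|y_k|,|\varepsilon^i_k|\le N^a$ for all $i$ and all $t_k\in\T_N$. Then $\P(\Omega_N^c)\le\exp(-N^b)$.

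On $\Omega_N$ we have $|\theta^i_{k+1}|\le(1-\lambda/N)|\theta^i_k|+CN^{a-1}$. Hence $\lambda|\theta^i_k|\le CN^a$, and
\begin{equation}\label{eq:step}
 |F(t,\theta^i_k)|\le CN^a,\qquad|\theta^i_{k+1}-\theta^i_k|\le CN^{a-1}.
\end{equation}
For grid times $s\le t$, define the random vector field
\[
 v_{s,t}=\frac1N\sum_{s\le t_k<t}P_{s,t_k}u_k .
\]

\begin{lemma}\label{lem:window}
On $\Omega_N$, for all $i$ and all $s,t\in\T_N$ with $s\le t\le t_*\wedge(s+S)$,
\begin{align}
 \|v_{s,t}\|_{\C^2(\K')}+\big|\Phi_{s,t}^{-1}(\theta^i(t))-\theta^i(s)\big|&\le Ce^{C(t-s)}N^{-1/2+a},\label{eq:w1}\\
 \big|\Phi_{s,t}^{-1}(\theta^i(t))-\theta^i(s)-v_{s,t}(\theta^i(s))\big|&\le Ce^{C(t-s)}N^{-1/2-\chi}.\label{eq:w2}
\end{align}
\end{lemma}

\begin{proof}
Put $T=t-s$. For $r\in[s,t]$, the derivatives of $\Phi_{s,r}^{\pm1}$ of orders $1$ to $\ell+1$ are bounded by $Ce^{CT}$ on $\R^d$. Let $L_k$ be $\F_k$-measurable linear maps from $\C^\ell_b$ to a Hilbert space, with norms bounded by a deterministic $K$. Separating the conditional means and using~\eqref{eq:mart} gives, for grid times $r\in[s,t]$,
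\begin{equation}\label{eq:L}
 \Big|\frac1N\sum_{s\le t_k<r\wedge t_*}L_ku_k\Big|\le CK(1+T)N^{-1/2+a}.
\end{equation}
Taking $L_k=P_{s,t_k}$, with values in the Sobolev space $W^{\ell,2}(\K')\subset\C^2(\K')$, gives the bound on $v_{s,t}$.

Let $z_k=\Phi_{s,t_k}^{-1}(\theta^i_k)$. Since $F$ is Lipschitz in $(t,w)$, \eqref{eq:step} gives
\[
 \Phi^{-1}_{t_k,t_{k+1}}(\theta^i_{k+1})=\theta^i_k+N^{-1}u_k(\theta^i_k)+N^{-\beta}\varepsilon^i_k+O(N^{a-2}).
\]
Applying $\Phi^{-1}_{s,t_k}$ and Taylor's formula, we get
\[
 z_{k+1}=z_k+N^{-1}(P_{s,t_k}u_k)(z_k)+N^{-\beta}D\Phi_{s,t_k}(z_k)^{-1}\varepsilon^i_k+O(e^{CT}N^{2a-2}).
\]
By~\eqref{eq:mart}, the partial sums of the last two terms are at most $Ce^{CT}(N^{1/2-\beta+a}+N^{2a-1})\le Ce^{CT}N^{-1/2-\chi}$. Now~\eqref{eq:L} with $L_ku=(P_{s,t_k}u)(z_k)$ gives $|z_k-\theta^i(s)|\le K_1:=Ce^{CT}N^{-1/2+a}$ throughout the window, which proves~\eqref{eq:w1}. To obtain~\eqref{eq:w2}, apply~\eqref{eq:L} once more with
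\[
 L_ku=\big[(P_{s,t_k}u)(z_k)-(P_{s,t_k}u)(\theta^i(s))\big]\mathbf 1_{\{|z_k-\theta^i(s)|\le K_1\}}.
\]
This shows that replacing $z_k$ by $\theta^i(s)$ in the sum costs $O(e^{CT}N^{2a-1})$.
\end{proof}

\subsection{Expansion of the empirical measure}
The next proposition is the main step. Its remainder does not grow with time.

\begin{proposition}\label{prop:expansion}
On $\Omega_N$, uniformly in $\varphi\in\cS$ and in real $t\le t_*\wedge\exp(N^b)$,
\begin{equation}\label{eq:expansion}
 \langle\varphi,\mu^N_t-\bar\mu_t\rangle=\langle\varphi\circ X_t,\mu^N_0-\mu_0\rangle+\frac1N\sum_{t_k<t}R_{t_k,t}(\varphi,u_k)+O(N^{-1/2-a}).
\end{equation}
\end{proposition}

\begin{proof}
Until the last step, $t$ is a grid time. Set $s=t\wedge S$.

\medskip\noindent
\emph{Step 1.} We replace the early noise by a deformation of the initial condition, chosen in a deterministic finite set. The ball of radius $N^{-1/2+\gamma}$ of $\C^2(\K',\R^d)$ contains an $N^{-1/2-\gamma}$-net $\cV$ for the $\C^1$ norm with $\log|\cV|\le CN^{2\gamma d}$. Indeed, a bounded set of Lipschitz functions on $\K'$ has $\epsilon$-entropy $O(\epsilon^{-d})$ in the uniform norm~\cite[Theorem~2.7.1]{vdVW}. By~\eqref{eq:w1}, there is $v\in\cV$ with $\|v-v_{0,s}\|_{\C^1(\K')}\le N^{-1/2-\gamma}$. Set $w_i=\theta^i_0+v(\theta^i_0)\in\K_0$. By~\eqref{eq:w2} and the choice of $\delta$,
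\begin{equation}\label{eq:match}
 |\theta^i(s)-X_s(w_i)|\le CN^{-1/2-\gamma/2}.
\end{equation}
The element $v$ is random, but we apply~\eqref{eq:Bern} below for all $v\in\cV$ and all $t\in\T_N$ at once. We may therefore argue as if $v$ were fixed. The $w_i$ are then i.i.d., with a bounded density $\rho^v$ supported in $\K_0$ and given by $\rho^v(w+v(w))=\rho_0(w)/\det(I+Dv(w))$. Since $\rho_0\in\C^2_c$, Taylor's formula gives
\begin{equation}\label{eq:density}
 \|\rho^v-\rho_0+\dv(\rho_0v)\|_\infty\le C\|v\|^2_{\C^2(\K')}\le CN^{-1+2\gamma}.
\end{equation}

\medskip\noindent
\emph{Step 2.} We compute the effect of this deformation. View $Y_i=\delta_{X_t(w_i)}-\delta_{X_t(\theta^i_0)}$ as an element of the dual of $W^{\ell,2}(\K')$. Its norm is at most $C(1\wedge|X_t(w_i)-X_t(\theta^i_0)|)$. Proposition~\ref{prop:flow}(iii), applied from time $0$ with $\epsilon=1/2$, and Proposition~\ref{prop:flow}(i) give $\E|Y_1|^2\le CN^{-1/4+\gamma/2}$. As $\gamma\le1/24$, the right-hand side of~\eqref{eq:Bern} is $O(N^{-1/2-\gamma})$. By~\eqref{eq:density} and~\eqref{eq:R},
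\[
 \langle\varphi,\E Y_1\rangle=R_{0,t}(\varphi,v)+O(N^{-1+2\gamma})=R_{0,t}(\varphi,v_{0,s})+O(N^{-1/2-\gamma}).
\]
Therefore
\begin{equation}\label{eq:early}
 \frac1N\sum_i\varphi(X_t(w_i))=\langle\varphi\circ X_t,\mu^N_0\rangle+R_{0,t}(\varphi,v_{0,s})+O(N^{-1/2-\gamma}).
\end{equation}
If $t\le S$, then~\eqref{eq:expansion} follows from~\eqref{eq:match}, \eqref{eq:early} and~\eqref{eq:pull}. Suppose now that $t>S$, and set $d_i(r)=\theta^i(r)-X_r(w_i)$. By~\eqref{eq:match} and~\eqref{eq:w1}, Proposition~\ref{prop:flow}(iii) applies on $[S,t]$ to $z_r=\theta^i(r)$ and $w=w_i$, with $\varrho=CN^{-1/2+a}$.

\medskip\noindent
\emph{Step 3.} Consider the neurons with $\tau(w_i)>S/2$. Take $\epsilon=b_0$, so that $a+\epsilon/2=b_0\le c_0\delta/8$. By Proposition~\ref{prop:flow}(iii) and~\eqref{eq:Theta},
\[
 1\wedge|d_i(t)|\le CN^{-1/2+a+\epsilon/2-3c_0\delta/8}\,e^{(1-\epsilon^2)\Theta_0(w_i)}.
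\]
Hence $1\wedge|d_i(t)|\le CY_i'$, where $Y_i'=1\wedge\big(N^{-1/2-b_0}e^{(1-\epsilon^2)\Theta_0(w_i)}\big)$. Proposition~\ref{prop:flow}(i) gives $\E|Y_1'|^2\le\E Y_1'\le CN^{-1/2-b_0}$. By~\eqref{eq:Bern},
\begin{equation}\label{eq:unsettled}
 \frac1N\sum_{i:\,\tau(w_i)>S/2}\big|\varphi(\theta^i(t))-\varphi(X_t(w_i))\big|\le CN^{-1/2-b_0}.
\end{equation}

\medskip\noindent
\emph{Step 4.} Consider a neuron with $\tau(w_i)\le S/2$. Let $p=X_\infty(w_i)$ and $H_p=\nabla^2U(p)$. Here $\Theta_S(w_i)=0$, so Proposition~\ref{prop:flow} gives $|d_i(r)|\le CN^{-1/2+a}$ and $|X_r(w_i)-p|\le CN^{-b_0}$ on $[S,t]$. For $S\le n\le r\le n+1$, we have $D\Phi_{n,r}=e^{-(r-n)H_p}+O(N^{-b_0})$ within distance $CN^{-b_0}$ of $p$. Lemma~\ref{lem:window} then yields
\[
 d_i(r)=e^{-(r-n)H_p}\big(d_i(n)+v_{n,r}(p)\big)+O(N^{-1/2+a-b_0}).
\]
Recall that $a-b_0=-a$, and write $v_n=v_{n,(n+1)\wedge t}$. Since $H_p\ge c_0I$, the errors sum geometrically. Starting from~\eqref{eq:match}, we obtain
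\[
 \varphi(\theta^i(t))-\varphi(X_t(w_i))=\sum_{S\le n<t}\nabla\varphi(p)\cdot e^{-(t-n)H_p}v_n(p)+O(N^{-1/2-a}),
\]
where the sum is $O(N^{-1/2+a})$. By~\eqref{eq:Bern}, \eqref{eq:density} and Proposition~\ref{prop:flow}(i), the proportion of indices with $\tau(w_i)\le S/2$ and $X_\infty(w_i)=p$ is $\bar\mu_\infty(\{p\})+O(N^{-b_0})$. Hence
\begin{equation}\label{eq:settled}
 \frac1N\sum_{i:\,\tau(w_i)\le S/2}\big(\varphi(\theta^i(t))-\varphi(X_t(w_i))\big)=\sum_{S\le n<t}R^0_{t-n}(\varphi,v_n)+O(N^{-1/2-a}).
\end{equation}
By~\eqref{eq:Rbounds}, replacing $R^0_{t-n}$ by $R_{n,t}$ costs at most $CN^{-1/2+a}\sum_{n\ge S}e^{-cn}=O(N^{-1/2-a})$. Adding~\eqref{eq:early}, \eqref{eq:unsettled} and~\eqref{eq:settled}, and using~\eqref{eq:pull}, we get~\eqref{eq:expansion}.

\medskip\noindent
\emph{Step 5.} If $t_l<t<t_{l+1}$, apply~\eqref{eq:expansion} at time $t_l$ to $\varphi\circ\Phi_{t_l,t}$, whose $\C^\ell_b$ norm is bounded. The left-hand side changes by $O(N^{a-1})$, by~\eqref{eq:step}. The missing term $k=l$ is of the same order.
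\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
The bound on $V_t$ follows from~\eqref{eq:qbounds}.

\medskip\noindent
\emph{Step 1.} We work on $\Omega_N$. Set $\nu_t=\mu^N_t-\bar\mu_t$ and $\tilde u_k=u_k-\E[u_k\mid\F_k]$. We have $\|g_s-g_{t_k}\|\le C/N$ for $s\in[t_k,t_{k+1})$. By~\eqref{eq:Rbounds} and~\eqref{eq:Rlip}, expansion~\eqref{eq:expansion} becomes
\begin{equation}\label{eq:forward}
\begin{aligned}
 \langle\varphi,\nu_t\rangle={}&\langle\varphi\circ X_t,\nu_0\rangle-\alpha\int_0^tR_{s,t}(\varphi,\nabla\sigma[g_s])\,ds\\
 &+\frac1N\sum_{t_k<t}R_{t_k,t}(\varphi,\tilde u_k)+O\big(N^{-1/2-a}\|\varphi\|_{\C^\ell_b}\big).
\end{aligned}
\end{equation}
Fix $t\in\T_N$ with $t\le t_*$ and $\varphi\in\cS$, and let $f$ solve~\eqref{eq:T}. Integrating along characteristics gives the Duhamel formula
\begin{equation}\label{eq:Duhamel}
 f(s)=\varphi\circ\Phi_{s,t}-\alpha\int_s^t\sigma[q_r]\circ\Phi_{s,r}\,dr .
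\end{equation}
Write~\eqref{eq:forward} at time $r$ for the test function $\alpha\sigma[q_r]$, integrate over $r\in[0,t]$, and subtract the result from~\eqref{eq:forward}. Since $\int_0^t\|q_r\|\,dr\le C$, Fubini's theorem and~\eqref{eq:Duhamel} give
\begin{align*}
 \langle\varphi,\nu_t\rangle-\alpha\int_0^t\E_\pi[q_rg_r]\,dr
 ={}&\langle f(0),\nu_0\rangle-\alpha\int_0^t\langle\nabla f(s)\cdot\nabla\sigma[g_s],\bar\mu_s\rangle\,ds\\
 &+\frac1N\sum_{t_k<t}\langle\nabla f(t_k)\cdot\tilde u_k,\bar\mu_{t_k}\rangle+O(N^{-1/2-a}).
\end{align*}
The two integrals are equal, by the definition of $q_s$. Since $\hat y_{\theta_k}=\bar y_{t_k}+g_{t_k}$, we are left with
\begin{equation}\label{eq:dual}
 \langle\varphi,\eta^N_t\rangle=Z^N_t(\varphi)-\frac\alpha{\sqrt N}\sum_{t_k<t\wedge t_*}\big(g_{t_k}(x_k)q_{t_k}(x_k)-\E_\pi[g_{t_k}q_{t_k}]\big)+O(N^{-a}).
\end{equation}

\medskip\noindent
\emph{Step 2.} By~\eqref{eq:qbounds}, the maps $\varphi\mapsto f(0,w)$, for $w\in\K_0$, and $\varphi\mapsto q_s(x)$ are linear forms on $W^{\ell,2}(\K')$ with norms at most $C$ and $C\omega(s,t)$. We apply~\eqref{eq:mart} in the dual space, using $\sum_k\omega(t_k,t)^2\le CN$. Uniformly in $\varphi\in\cS$, this gives $|Z^N_t(\varphi)|\le CN^{a/2}$, and shows that the second term on the right of~\eqref{eq:dual} is $O(N^{-1/2+2a})$.

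If $t_*$ belonged to $\T_N$, we could take $t=t_*$ and $\varphi$ proportional to $\sigma_x$. We would get $\|g_{t_*}\|\le CN^{-1/2+a/2}$, which contradicts the definition of $t_*$. Thus, on $\Omega_N$, \eqref{eq:dual} holds for all $t\in\T_N$. This proves~\eqref{eq:main}.

\medskip\noindent
\emph{Step 3.} By~\eqref{eq:qbounds}, $\Var Z^N_t(\varphi)=V_t(\varphi)+O(1/N)$ and $Z^N_t(\varphi)$ is bounded in $L^4$. Since $|\langle\varphi,\eta^N_t\rangle|\le2\sqrt N$, \eqref{eq:main} gives $\|\langle\varphi,\eta^N_t\rangle-Z^N_t(\varphi)\|_{L^2}\le CN^{-b}$. The third absolute moments of the summands of $Z^N_t(\varphi)$ add up to $O(N^{-1/2})$. Let $\varsigma^2$ be its variance. By the $L^1$ Berry--Esseen inequality, the $\mathsf W_1$ distance from its law to $\mathcal N(0,\varsigma^2)$ is at most $\min\{CN^{-1/2}\varsigma^{-2},2\varsigma\}\le CN^{-1/6}$. This proves~\eqref{eq:CLT}. \qed

\subsection{Proof of Theorem~\ref{thm:limit}}
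Let $\zeta=\zeta(\varphi)$.

(i) Insert~\eqref{eq:qlimit} into~\eqref{eq:V}. The cross term between $q^\zeta_s$ and $Je^{-(t-s)A}\nabla_p\varphi$ is at most $C\int_0^te^{-cs}e^{-c(t-s)}ds$. By Proposition~\ref{prop:flow}(ii), the same bound holds for the cost of replacing $\bar y_s$ by $\bar y_\infty$ in the contribution of the second function. The tails of both integrals are exponentially small.

(ii) Set $T_0=0$. Let $B^N$ be defined like $Z^N_{T_1/2}$, with $(h^\zeta,q^\zeta)$ in place of $(f(0),q)$. Let $W^N_l$ be the centered version of
\[
 \frac\alpha{\sqrt N}\sum_{(T_{l-1}+T_l)/2\le t_k<T_l}\big(y_k-\bar y_\infty(x_k)\big)\big(Je^{-(T_l-t_k)A}\nabla_p\varphi\big)(x_k).
\]
The variables $B^N,W^N_1,\dots,W^N_n$ depend on disjoint sets of inputs, so they are independent. By Lyapunov's theorem they converge in law to $B,W_1,\dots,W_n$. By~\eqref{eq:qlimit}, $Z^N_{T_l}(\varphi)-B^N-W^N_l\to0$ in $L^2$. We conclude with~\eqref{eq:main}.

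(iii) Bound the indicator of the $j$th ball from below and above by smooth compactly supported functions $\varphi_j^\mp$, equal to $1$ near $p_j$ and to $0$ near the other atoms. Then $\nabla_p\varphi^\pm_j=0$, and $\zeta(\varphi^\pm_j)$ is the $j$th basis vector. For $L$ large, Proposition~\ref{prop:flow}(ii) gives $\langle\varphi_j^\pm,\bar\mu_t\rangle=m_j+o(N^{-1/2})$. By (ii), $\langle\varphi^+_j-\varphi^-_j,\eta^N_t\rangle\to0$ in probability, and $\langle\sum_je_j\varphi^+_j,\eta^N_t\rangle$ converges in law to $\mathcal N(0,e\cdot\Sigma e)$ for every $e\in\R^M$.

(iv) If $\zeta$ is constant, then $q^\zeta=0$ and $h^\zeta$ is constant $\mu_0$-almost everywhere. Conversely, suppose that $\Var_{\mu_0}(h^\zeta)=0$. The integral in~\eqref{eq:h} is a continuous function. Hence $\sum_j\zeta_j\mathbf 1_{\{X_\infty=p_j\}}$ agrees almost everywhere on the connected open set $\{\rho_0>0\}$ with a continuous function. That function takes finitely many values there, so it is constant. As all $m_j$ are positive, $\zeta$ is constant.

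Finally, since $A$ is self-adjoint, the function $x\mapsto\zeta_j(\sigma_x)$ equals $(I-\alpha JA^{-1}J^*)\sigma_*(\cdot,p_j)$. This operator on $L^2(\pi)$ is invertible, with inverse $I+\alpha JH^{-1}J^*$. So $\zeta(\sigma_x)$ is non-constant with positive probability unless the $\sigma_*(\cdot,p_j)$ all coincide in $L^2(\pi)$. \qed

\section{Backward transport equation}\label{sec:pde}

We now prove Propositions~\ref{prop:flow}--\ref{prop:pde}. Nothing in this section is random.

\subsection{Characteristic flow}
For $p\in\Z$, let $\Lambda(p)$ be the sum of the positive eigenvalues of $-\nabla^2U(p)$, and let $E^u_p$ be the sum of the corresponding eigenspaces. At a minimum, $\Lambda(p)=0$. Let $\Psi_T$ be the flow of $-\nabla U$. For fixed $T$, we have $\Phi_{s,s+T}^{\pm1}\to\Psi_{\pm T}$ locally in $\C^1$ as $s\to\infty$.

We use the inclination lemma~\cite[Chapter~2]{PdM} in the following form. If $z\in W^s(p)$ and $E$ is a complement of $T_zW^s(p)$, then $D\Psi_T(z)E\to E^u_p$ as $T\to\infty$. Applied to the reversed flow, it shows that if $z\in W^u(p)$ and $D\Psi_{-n}(z)e\to0$ as $n\to\infty$, then $e\in T_zW^u(p)$.

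\begin{lemma}\label{lem:volume}
Let $\psi$ be bounded and continuous, with $\psi(p)<\Lambda(p)$ for all $p\in\Z$. Then
\[
 \int_{\K_0}\ \sup_{t\ge0}\ \exp\Big(\int_0^t\psi(X_r(w))\,dr\Big)\,dw<\infty .
\]
\end{lemma}

\begin{proof}
Set $G_s(w)=\sup_{t\ge s}\exp\int_s^t\psi(\Phi_{s,r}(w))\,dr$ if $\Phi_{s,r}(w)\in\K$ for all $r\ge s$, and $G_s(w)=0$ otherwise. Then
\begin{equation}\label{eq:G}
 G_s(w)\le\exp\Big(\int_s^{s+T}\psi^+(\Phi_{s,r}(w))\,dr\Big)\,G_{s+T}(\Phi_{s,s+T}(w)).
\end{equation}
Let $E$ be a subspace of dimension $k$, with orthogonal projection $\Pi_E$. A Borel set $\Gamma$ is \emph{$(E,\varrho)$-flat} if $|\Pi_{E^\perp}(w-w')|\le\varrho|\Pi_E(w-w')|$ for all $w,w'\in\Gamma$. For $\varrho\le1$, the Hausdorff measure $\cH^k$ on such a set lies between $1$ and $2^{k/2}$ times the Lebesgue measure of the projection on $E$. We call the pair $(z,E)$ \emph{tame} if there are $\varrho\in(0,1]$ and $C$ such that
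\[
 \int_\Gamma G_s\,d\cH^k\le C\quad\text{for all }s\ge1/\varrho\text{ and all $(E,\varrho)$-flat sets }\Gamma\subset B(z,\varrho).
\]
It suffices to prove that $(z,\R^d)$ is tame for all $z\in\K$. Indeed, compactness then gives $\int_\K G_s\,dw<\infty$ for some $s$, and the lemma follows from~\eqref{eq:G} and the change of variables $X_s$.

\medskip\noindent
\emph{Step 1.} Tameness has three elementary properties.
\begin{enumerate}[label=(\alph*)]
\item It is an open condition on $(z,E)$, as one sees by decreasing $\varrho$.
\item If $E'\subset E$ and $(z,E')$ is tame, so is $(z,E)$. Indeed, the slices of an $(E,\varrho)$-flat set on which the projection on $E\cap(E')^\perp$ is constant are $(E',\varrho)$-flat, and Fubini's theorem applies.
\item If $(\Psi_T(z),D\Psi_T(z)E)$ is tame, so is $(z,E)$. Indeed, given $\varrho'$, for $\varrho$ small and $s$ large, $\Phi_{s,s+T}$ maps $(E,\varrho)$-flat subsets of $B(z,\varrho)$ to $(D\Psi_T(z)E,\varrho')$-flat subsets of $B(\Psi_T(z),\varrho')$. Its inverse is Lipschitz uniformly in $s$, and~\eqref{eq:G} applies.
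\end{enumerate}
If the forward $\Psi$-orbit of $z$ is not contained in $\K$, then $G_s=0$ near $z$ for large $s$, and every $(z,E)$ is tame. Otherwise the orbit converges to some $p'\in\Z$, because the flow is a gradient flow and $\Z$ is finite. By (a)--(c) and the inclination lemma,
\begin{equation}\label{eq:transfer}
 (p',E^u_{p'})\text{ tame and }E+T_zW^s(p')=\R^d\quad\Longrightarrow\quad(z,E)\text{ tame}.
\end{equation}
It thus remains to show that $(p,E^u_p)$ is tame for every $p\in\Z$. At a minimum this is clear: a small ball around $p$, on which $\psi<0$, is forward invariant for large times, so that $G_s\le1$ there. We treat the saddles by induction on the value of $U$.

\medskip\noindent
\emph{Step 2.} Let $p$ be a saddle, and assume the claim at all $p'\in\Z$ with $U(p')<U(p)$. Write $E=E^u_p$ and $k=\dim E$. The matrix $D\Psi_1(p)=e^{-\nabla^2U(p)}$ expands $E$, with determinant $e^{\Lambda(p)}$ there, and contracts $E^\perp$. Given $\epsilon>0$, choose a closed ball $\mathcal B$ centered at $p$ and containing no other critical point, such that the following holds for large $s$. The map $\Phi_{s,s+1}-D\Psi_1(p)$ is $\epsilon$-Lipschitz on $\mathcal B$, and $\psi^+\circ\Phi_{s,r}\le\psi^+(p)+\epsilon$ on $\mathcal B$ for $r\in[s,s+1]$.

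If $\epsilon$ is small, $\Phi_{s,s+1}$ maps $(E,1)$-flat subsets of $\mathcal B$ to $(E,1)$-flat sets. On their projections on $E$, it multiplies distances by at least some $\vartheta>1$, and Lebesgue measure by at least $(1-2\epsilon)^ke^{\Lambda(p)}$. We also take $\epsilon$ so small that
\[
 \iota=(1-2\epsilon)^{-k}e^{\psi^+(p)+\epsilon-\Lambda(p)}<1 .
\]
Let $\Gamma\subset\mathcal B$ be $(E,1)$-flat. Let $\Gamma_n$ be the set of $w\in\Gamma$ for which $n$ is the first integer with $\Phi_{s,s+n}(w)\notin\mathcal B$, and set $\Gamma'_n=\Phi_{s,s+n}(\Gamma_n)$. By the expansion of volume, the $\Gamma_n$ cover $\Gamma$ up to an $\cH^k$-null set, and~\eqref{eq:G} gives
\begin{equation}\label{eq:exit}
 \int_\Gamma G_s\,d\cH^k\le2^{k/2}\sum_{n\ge1}\iota^n\int_{\Gamma'_n}G_{s+n}\,d\cH^k .
\end{equation}
Given $n_0$, the sets $\Gamma_n$ with $n<n_0$ are empty if $\Gamma$ is close enough to $p$ and $s$ is large. So it suffices to bound the integrals on the right of~\eqref{eq:exit} uniformly in $\Gamma$ and in large $n$ and $s$.

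\medskip\noindent
\emph{Step 3.} All the sets $\Gamma'_n$ lie in a fixed compact annulus that does not contain $p$. It is therefore enough to prove this bound in a neighborhood of each point $z$ of the annulus. We may assume that $z$ is a limit of points of sets $\Gamma'_n$ with $n,s\to\infty$, since otherwise these sets eventually miss a neighborhood of $z$. Then $\Psi_{-l}(z)\in\mathcal B$ for all integers $l\ge1$, and hence $z\in W^u(p)\setminus\{p\}$.

Let $e$ be a limit of unit vectors $(w-w')/|w-w'|$, where $w,w'$ belong to the same $\Gamma'_n$ and tend to $z$, and $n,s\to\infty$. The preimages of $w$ and $w'$ at time $s+n-l$ are at distance at most $\sqrt2\,\vartheta^{-l}|w-w'|$. Hence $|D\Psi_{-l}(z)e|\le\sqrt2\,\vartheta^{-l}$, and $e\in T_zW^u(p)$. Consequently, for every $\varrho>0$, the part of $\Gamma'_n$ in a small enough ball around $z$ is $(T_zW^u(p),\varrho)$-flat for all large $n$ and $s$.

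Finally, $(z,T_zW^u(p))$ is tame. This is clear if the forward orbit of $z$ is not contained in $\K$. Otherwise it converges to some $p'\in\Z$ with $U(p')<U(p)$, and~\eqref{eq:transfer} applies by the induction hypothesis and the transversality in~\ref{A5}. This gives the required bound and completes the induction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:flow}]
(i) Choose $\psi$ bounded and continuous, negative at the minima $p\in\Z$, and equal to $(1-\epsilon)\kappa$ outside the balls $B(p,r_0)$. At a saddle, $0<\kappa\le\Lambda$, so Lemma~\ref{lem:volume} applies. Since $\psi(X_r)=(1-\epsilon)\kappa(X_r)$ for $s_0\le r<\tau$, we obtain the first claim. The second follows from~\eqref{eq:Theta}.

(ii) After time $\tau(w)$, the point $X_t(w)$ stays in some $\bar B(p,r_0)$, and
\begin{equation}\label{eq:well}
 \tfrac d{dt}|X_t-p|\le-c_0|X_t-p|+|F(t,p)| .
\end{equation}
As $F(t,p)\to0$, we get $X_t(w)\to p$. Set $\Delta_t=\bar y_t-\bar y_\infty$ and $D(t)=\int|X_t-X_\infty|^2d\mu_0$. By Taylor's formula, $\int\nabla\sigma_x(X_t)\cdot(X_t-X_\infty)\,d\mu_0=\Delta_t(x)+O(D(t))$. Since $F=-\nabla U-\alpha\nabla\sigma[\Delta_t]$, it follows that
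\begin{equation}\label{eq:D}
 \tfrac12D'(t)\le-c_0D(t)+C\mu_0(\tau>t)-\alpha\|\Delta_t\|^2_{L^2(\pi)}+C\|\Delta_t\|_{L^2(\pi)}D(t).
\end{equation}
Now $\|\Delta_t\|_{L^2(\pi)}\to0$, so (i) gives $D(t)\le Ce^{-ct}$. Hence $\|\Delta_t\|$ and $|F(t,p)|$ decay exponentially, and~\eqref{eq:well} gives the pointwise rate. The integrated rate follows by separating $\{\tau\le t/2\}$ from its complement.

(iii) Set $k(r)=(1+\epsilon/2)\kappa(X_r(w))+Ce^{-cr}$ for $r<\tau(w)$, and $k(r)=-c_0$ afterwards. By (ii), and since $\kappa$ is Lipschitz and at least $c_0$, we have $DF(r,\cdot)\le k(r)I$ on a ball around $X_r(w)$ whose radius depends only on $\epsilon$. So there is $r_\epsilon>0$ such that $|z-X_n(w)|\le r_\epsilon$ implies
\[
 |\Phi_{n,r}(z)-X_r(w)|\le|z-X_n(w)|\,e^{\int_n^rk},\qquad n\le r\le n+1 .
\]
As long as the errors at the previous integer times are at most $r_\epsilon$, we deduce from~\eqref{eq:Theta} that
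\[
 |z_r-X_r(w)|\le\varrho\Big(1+\sum_{s\le n\le r}e^{\int_n^rk}\Big)\le C\varrho\big(1+(\tau-s)^+\big)e^{(1+\epsilon/2)\Theta_s}\le C_\epsilon\varrho\,e^{(1+\epsilon)\Theta_s}.
\]
If the last quantity is at most $r_\epsilon$, the bound holds for all $r$ by induction. If not, the first bound in (iii) is trivial after dividing $C_\epsilon$ by $r_\epsilon$. The second follows from $1\wedge x\le x^{1-\epsilon}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:response}}
We omit the arguments $(\varphi,u)$. The function $\dv(\rho_0P_{0,s}u)$ is bounded by $Ce^{Cs}$. By~\eqref{eq:R} and Proposition~\ref{prop:flow}(ii), $|R_{s,t}-R_{s,\infty}|\le Ce^{Cs-ct}$. So we can fix $L\ge2$ such that
\begin{equation}\label{eq:far}
 |R_{s,t}-R_{s,\infty}|+|R^0_{t-s}|\le Ce^{-ct},\qquad t\ge Ls .
\end{equation}
For $t\le Ls$, we use instead
\[
 R_{s,t}=\int\nabla\varphi(X_t)\cdot D\Phi_{s,t}(X_s)\,u(X_s)\,d\mu_0 .
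\]
On $\{\tau\le s/2,\ X_\infty=p_j\}$ we have $|X_r-p_j|+|DF(r,X_r)+H_j|\le Ce^{-cs}$ for $r\ge s$. Both $DF(r,X_r)$ and $-H_j$ are at most $-c_0I$, so variation of constants gives $|D\Phi_{s,t}(X_s)-e^{-(t-s)H_j}|\le Ce^{-cs}$. This set has mass $m_j+O(e^{-cs})$. Hence $\{\tau\le s/2\}$ contributes $R^0_{t-s}+O(e^{-cs})$.

On $\{\tau>s/2\}$, the norm of $D\Phi_{s,t}(X_s)$ is bounded both by $e^{Ct}$ and by $Ce^{\Theta_s}$. By~\eqref{eq:Theta}, it is at most
\[
 C\exp\big(\epsilon CLs+(1-\epsilon)(\Theta_0-c_0s/2)\big).
\]
For $\epsilon$ small, Proposition~\ref{prop:flow}(i) shows that this set contributes $O(e^{-cs})$. Thus
\begin{equation}\label{eq:near}
 |R_{s,t}-R^0_{t-s}|\le Ce^{-cs},\qquad s\le t\le Ls .
\end{equation}
Taking $t=Ls$ in~\eqref{eq:far} and~\eqref{eq:near} gives $|R_{s,\infty}|\le Ce^{-cs}$. The remaining bound follows from~\eqref{eq:far} if $t\ge Ls$, and from~\eqref{eq:near} and $s\ge t/L$ otherwise. \qed

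\subsection{Duhamel formula and proof of Proposition~\ref{prop:pde}}
Let $L^1$ denote the space of integrable functions from $\R_+$ to the Banach space of bounded measurable functions on $\X$. Define
\[
 (\cT q)_s(x)=\alpha\int_s^\infty R_{s,r}(\sigma[q_r],\nabla\sigma_x)\,dr,\qquad z^t_s(x)=\mathbf 1_{s\le t}\,R_{s,t}(\varphi,\nabla\sigma_x).
\]
By~\eqref{eq:Rbounds}, $\cT$ is bounded on $L^1$, and from $L^1$ to the bounded functions of $s$. Extend $q$ by zero after time $t$. By~\eqref{eq:Duhamel}, solving~\eqref{eq:T} is equivalent to solving $(I+\cT)q=z^t$. On functions supported in $[0,t]$, $\cT$ is a Volterra operator with a continuous kernel, so $I+\cT$ is bijective there. This proves existence and uniqueness.

\medskip\noindent
\emph{Step 1.} We show that $I+\cT$ is invertible on $L^1$. Let $q\in L^1$ be supported in $[0,t]$. Set $z=(I+\cT)q$, $n(s)=\int_s^t\|q_r\|\,dr$, and
\[
 \xi_s=-\alpha\int_s^te^{-(r-s)H}J^*q_r\,dr .
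\]
Since $R^0_r(\varphi,\nabla\sigma_x)=(Je^{-rH}\nabla_p\varphi)(x)$, \eqref{eq:Rbounds} gives $q_s=J\xi_s+e_s$ with $\|e_s\|\le\|z_s\|+Ce^{-cs}n(s)$. Then $\xi'_s=H\xi_s+\alpha J^*q_s=A\xi_s+\alpha J^*e_s$ and $\xi_t=0$, so that
\[
 \xi_s=-\alpha\int_s^te^{-(r-s)A}J^*e_r\,dr .
\]
As $A$ is positive definite,
\[
 n(s)\le C\int_s^t\|e_r\|\,dr\le C\|z\|_{L^1}+C\int_s^te^{-cr}n(r)\,dr .
\]
Gronwall's lemma gives $\|q\|_{L^1}\le C\|z\|_{L^1}$, with $C$ independent of $t$. Compactly supported functions are dense in $L^1$. Hence $I+\cT$ is bounded below and has dense range, and it is invertible.

\medskip\noindent
\emph{Step 2.} Set $z^\zeta_s(x)=R_{s,\infty}(\zeta,\nabla\sigma_x)$ and $q^\zeta=(I+\cT)^{-1}z^\zeta$. This is linear in $\zeta$ and vanishes for constant $\zeta$. Now let $\zeta=\zeta(\varphi)$, let $q$ be given by~\eqref{eq:T}, and put $q^{\rm loc}_s=\mathbf 1_{s\le t}\,Je^{-(t-s)A}\nabla_p\varphi$. We have
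\[
 e^{-(t-s)A}=e^{-(t-s)H}-\alpha\int_s^te^{-(r-s)H}J^*Je^{-(t-r)A}\,dr .
\]
With Proposition~\ref{prop:response}, this gives, for $s\le t$,
\begin{align*}
 (z^t-\cT q^{\rm loc})_s(x)&=q^{\rm loc}_s(x)+R_{s,\infty}\Big(\varphi-\alpha\int_s^t\sigma[q^{\rm loc}_r]\,dr,\ \nabla\sigma_x\Big)+O(e^{-ct})\\
 &=q^{\rm loc}_s(x)+z^\zeta_s(x)+O(e^{-ct}).
\end{align*}
In the second line we used $\int_s^tq^{\rm loc}_r\,dr=JA^{-1}\nabla_p\varphi+O(e^{-c(t-s)})$ and $R_{s,\infty}=O(e^{-cs})$. Thus $(I+\cT)(q-q^{\rm loc}-q^\zeta)$ is $O(e^{-ct})$ on $[0,t]$, and equals $-z^\zeta_s=O(e^{-cs})$ for $s>t$. By Step~1 and the mapping properties of $\cT$,
\begin{equation}\label{eq:qerror}
 \|q-q^{\rm loc}-q^\zeta\|_{L^1}+\sup_{s\ge0}\|q_s-q^{\rm loc}_s-q^\zeta_s\|\le Ce^{-ct}.
\end{equation}
Since $q$ and $q^{\rm loc}$ vanish after $t$, and $t$ is arbitrary, we get $\|q^\zeta_s\|\le Ce^{-cs}$. This applies to every $\zeta\in\R^M$, by taking $\varphi$ constant near each atom.

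The first two bounds in~\eqref{eq:qbounds} now follow from~\eqref{eq:qerror} and~\eqref{eq:Duhamel}. The third follows from $q=z^t-\cT q$ and~\eqref{eq:Rlip}, and it passes to $q^\zeta$ as $t\to\infty$. Finally, insert~\eqref{eq:qerror} into~\eqref{eq:Duhamel} at $s=0$. In the terms $\varphi\circ X_t$ and $\sigma[q^{\rm loc}_r]\circ X_r$, replace $X_t$ and $X_r$ by $X_\infty$. By Proposition~\ref{prop:flow}(ii), this gives $\|f(0)-h^\zeta\|_{L^1(\mu_0)}\le Ce^{-ct}$. Both functions are bounded, so~\eqref{eq:qlimit} follows. \qed

\section{Examples}\label{sec:examples}

\subsection{Models satisfying Assumption~\ref{A5}}
In this subsection $\lambda>0$, and Morse--Smale means Morse--Smale on $\R^d$.

\begin{proposition}\label{prop:examples}
Assume~\ref{A1}--\ref{A3}.
\begin{enumerate}[label={\upshape(\roman*)}]
\item Let $\nu$ be a probability measure carried by local minima of $U_\nu$, and suppose that $U_\nu$ is Morse--Smale. There is a weak neighborhood of $\nu$ such that, if $\bar\mu_t$ ever enters it, then $\bar\mu_t$ converges to a limit with a Morse--Smale potential. In particular, this form of~\ref{A5} is an open condition on $\mu_0$ for $\mathsf W_1$.
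\item Suppose that $U^0=\frac\lambda2|w|^2-\alpha\E_\pi[y\sigma_x]$ is Morse--Smale. If $(\alpha,y)$ is replaced by $(\epsilon\alpha,y/\epsilon)$ with $\epsilon$ small, then~\ref{A5} holds for every $\mu_0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Every large ball is forward invariant and contains all critical points and connecting orbits of all the $U_\mu$. Let $U^*$ be $U_\nu$ in case (i) and $U^0$ in case (ii).

We first check that $U_{\bar\mu_t}$ eventually stays in any prescribed $\C^3$ neighborhood of $U^*$. In case (ii), $U_\mu-U^0=O(\epsilon)$ for all $\mu$. In case (i), fix small balls around the atoms of $\nu$ on which $U_\nu$ is strongly convex. Follow the particles lying in these balls at the entrance time, and let $D(t)$ be the integral of their squared distances to the centers. Given $\epsilon>0$, we choose the neighborhood so that initially $D\le\epsilon$ and the masses of the balls are within $\epsilon$ of those of $\nu$. Then $\Delta_t(x)=\langle\sigma_x,\bar\mu_t-\nu\rangle$ satisfies $\|\Delta_t\|\le C(\sqrt D+\epsilon)$. While this is small, the balls are invariant, and the computation leading to~\eqref{eq:D} gives
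\[
 \tfrac12D'\le-cD-\alpha\|\Delta_t\|_{L^2(\pi)}^2+C\|\Delta_t\|_{L^2(\pi)}(D+\epsilon)\le-cD+C(D+\epsilon)^2 .
\]
For $\epsilon$ small, $D\le\epsilon$ at all later times, as required.

The function $I(t)=\langle|F(t,\cdot)|^2,\bar\mu_t\rangle$ is Lipschitz. It is also integrable, being the dissipation of $\frac\alpha2\E_\pi(y-\bar y_t)^2+\frac\lambda2\langle|w|^2,\bar\mu_t\rangle$. So $I(t)\to0$, and every limit point $\mu$ of $\bar\mu_t$ is carried by the critical points of $U_\mu$. There is exactly one of them, $z_l'$, near each critical point $z_l$ of $U^*$, and there are no others. Let $\psi_l$ be a cutoff function equal to $1$ near $z_l$ and to $0$ near the other critical points. Since $|F|\ge c$ on the support of $\nabla\psi_l$, we have $|\frac d{dt}\langle\psi_l,\bar\mu_t\rangle|\le CI(t)$. Hence all limit points have the same masses $m_l'$.

Their positions solve the system $\nabla U_{\sum_lm'_l\delta_{z'_l}}(z'_j)=0$. In case (ii), this is a small $\C^1$ perturbation of the system $\nabla U^0(z'_j)=0$. In case (i), its Jacobian at $\nu$ is block triangular. The diagonal blocks are the matrix $H+\alpha J^*J$ associated with $\nu$ and the Hessians at the critical points of mass zero. In both cases the solution is locally unique, by the implicit function theorem, so $\bar\mu_t$ converges. The limiting potential is Morse--Smale because this property is $\C^2$-open~\cite[Chapter~4]{PdM}.

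The last assertion of (i) follows by taking $\nu=\bar\mu_\infty$, since $\mu_0\mapsto\bar\mu_t$ is continuous for $\mathsf W_1$.
\end{proof}

For instance, take $\sigma_*(x,w)=\tanh(w\cdot x)$, with $x$ uniform on $\{e_l,2e_l:l\le d\}$, where $(e_l)$ is the canonical basis. The labels can be chosen so that
\[
 U^0(w)=\sum_{l=1}^d\Big(\frac\lambda2w_l^2+K(\tanh2w_l-2\tanh w_l)\Big).
\]
By Sard's theorem, for almost every large $K$ each summand is a Morse function. It has one minimum at $0$ and another with a negative value. A sum of Morse functions of separate real variables is Morse--Smale. Proposition~\ref{prop:examples}(ii) thus gives networks with at least $2^d$ wells and with saddles of every index. All the conclusions of Theorem~\ref{thm:limit} apply when $\{\rho_0>0\}$ is a large ball.

\subsection{Transversality cannot be dropped}

\begin{proposition}
There is a model with $d=2$ and $\lambda=0$ that satisfies~\ref{A1}--\ref{A5}, except for the transversality of the invariant manifolds, and for which $V_t(\sigma_x)\to\infty$ at some input $x$.
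\end{proposition}

\begin{proof}
Let $\X=\{0,1,2\}$, $\alpha=1$ and $U^0(w)=\cos w_1\,(3-2\cos w_2)$. Take a smooth nonzero function $\psi\ge0$ supported in $[1,2]$, and set
\[
 \sigma_0=\sin(w_2/2),\qquad\sigma_1=-U^0,\qquad\sigma_2=\psi(w_1)\sin w_2 .
\]
Under $\pi$, let $x$ be uniform on $\{1,2\}$. Let $y=6$ if $x=1$, and let $y$ be a uniform sign if $x=2$. Let $\rho_0$ be even in $w_2$, supported in $(-1,1)^2$, and positive at the origin.

By symmetry $\bar y_t(2)=0$. Hence $F=-k(t)\nabla U^0$, where $k(t)=(6-\bar y_t(1))/2\in[1/2,11/2]$. The critical points of $U^0$ are nondegenerate, and the square $[-\pi,\pi]^2$ is invariant (here $\pi$ is the usual number). Each initial point off the axes converges to the corner of its quadrant. So $\bar\mu_t$ converges, and $U$ is a positive multiple of $U^0$. The horizontal axis connects the saddles $(0,0)$ and $(\pi,0)$.

Take $\varphi=\sigma_0$, which is odd in $w_2$. Then $q_s(1)=0$, and
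\[
 q_s(2)+\frac12\int_s^tR_{s,r}(\sigma_2,\nabla\sigma_2)\,q_r(2)\,dr=R_{s,t}(\varphi,\nabla\sigma_2).
\]
Every orbit crosses the strip $1\le w_1\le2$ in a bounded time and does not return. The kernel therefore vanishes for $r-s>C$ and is bounded. Since $\Var_\pi(Q_s)=q_s(2)^2/2$, Young's inequality gives
\[
 V_t(\varphi)\ge c\int_0^tR_{s,t}(\varphi,\nabla\sigma_2)^2\,ds .
\]
Let $\rho_s$ be the density of $\bar\mu_s$. As $t\to\infty$, integration by parts gives
\[
 R_{s,t}(\varphi,\nabla\sigma_2)\longrightarrow-\int\operatorname{sign}(w_2)\dv(\rho_s\nabla\sigma_2)\,dw=2\int\psi(w_1)\rho_s(w_1,0)\,dw_1 .
\]
The backward orbits of the points $(w_1,0)$, $w_1\in[1,2]$, tend uniformly to the origin, where $\rho_0>0$ and $\dv F=-k(t)\le-1/2$. Hence $\rho_s(w_1,0)\to\infty$ uniformly on $[1,2]$. Fatou's lemma gives $V_t(\varphi)\to\infty$.
\end{proof}

\end{document}
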